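# Private query release for real-valued classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of bounded real-valued queries on an infinite domain can be sanitized with approximate differential privacy. For binary classes, Ghazi et al. (STOC 2021) showed that the criterion is finite Littlestone dimension. We prove that a real-valued class is sanitizable if and only if its set of mean vectors can be randomly partitioned into small cells that tend to keep nearby vectors together. We call this property *roundability*. It fails exactly when the set contains expanders with arbitrarily short edges. We then show that sanitizability is equivalent to private proper agnostic regression, and that it is preserved by exchanging the roles of records and queries. Littlestone classes do not account for all examples: longest-common-substring queries are sanitizable with polynomial sample complexity, yet they cannot be uniformly approximated by Littlestone classes and have no globally stable estimator.

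## 1 Introduction

A curator of sensitive records often wishes to publish one summary from which many averages can later be read off. Under differential privacy [DMNS06], this task is called *private query release*, or *sanitization* [BLR08]. The curator fixes a class $\mathcal F$ of functions on a domain $\mathcal X$, and the summary must approximate the average of every $f\in\mathcal F$ over the dataset.

When $\mathcal X$ and $\mathcal F$ are infinite, the task may be impossible for every dataset size. Ghazi, Golowich, Kumar and Manurangsi [GGKM21, Corollary 1.3], building on [BNSV15, ALMM19, BLM20a, BLM20b], proved that a binary class is sanitizable exactly when its Littlestone dimension is finite. Many natural queries, such as similarity scores, distances and losses, are real-valued. Which classes of these can be sanitized?

The binary theorem suggests two answers. The first is online learnability, that is, finite sequential fat-shattering dimension at every scale. This is too generous: inner products on the unit ball of Hilbert space are online learnable, but fingerprinting bounds rule out a sanitizer [BUV14, BST14].

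The second is that $\mathcal F$ should be a *uniform limit of Littlestone classes*. By this we mean that, for each $\alpha>0$, some class $\mathcal G$ approximates every member of $\mathcal F$ uniformly to within $\alpha$, and the sets $\{g>\theta\}$, for $g\in\mathcal G$ and $\theta\in\mathbb R$, have finite Littlestone dimension. Such classes are sanitizable, by integrating over $\theta$. We will see that this answer is too restrictive.

### 1.1 Results

Let $\mathcal K\subset[-1,1]^{\mathcal F}$ be the set of vectors of true answers on all datasets, with the supremum norm. We call $\mathcal F$ *roundable* if for each $\alpha>0$ there are $\eta>0$ and a random partition of $\mathcal K$ into cells of diameter at most $\alpha$, such that any two points at distance at most $\eta$ share a cell with probability at least $1/2$.

**Theorem 1.1** (Sanitization; informal version of Theorem 5.4). *For a class $\mathcal F\subset[-1,1]^{\mathcal X}$, the following are equivalent.*

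1. *$\mathcal F$ is sanitizable.*
2. *There is no $\alpha>0$ for which $\mathcal K$ contains graphs with arbitrarily short edges in which every set of diameter at most $\alpha$ expands.*
3. *$\mathcal F$ is roundable.*

Thus one method works whenever any method does: compute the answers on small batches, round them with a data-independent random partition, and privately report a popular cell. The main difficulty is to show that sanitizability implies the other conditions. Privacy constrains an algorithm on datasets that share most of their records, whereas two nearby points of $\mathcal K$ may come only from datasets with no record in common.

For binary classes, sanitization is equivalent to private proper learning [BLM20a]. It is also self-dual, because finiteness of the Littlestone dimension is. Both facts persist for real-valued classes.

**Theorem 1.2** (Proper learning and duality; informal version of Theorem 6.4). *The conditions of Theorem 1.1 hold if and only if $\mathcal F$ has a private proper agnostic learner under the absolute loss. They hold for $\mathcal F$ if and only if they hold for its dual class.*

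Two other features of the binary theory do not persist. Call an estimator *globally stable* [BLM20b] if on every distribution it returns one particular accurate output with probability bounded away from zero.

**Theorem 1.3** (Substring queries; informal version of Theorem 7.2). *Let records and queries be strings of distinct letters over an infinite alphabet. Score two strings of equal length by the relative length of their longest common substring. This class is sanitizable with polynomial sample complexity, independent of the lengths of the strings. It is not a uniform limit of Littlestone classes, and it has no globally stable estimator.*

Finally, Proposition 7.3 shows why our criterion involves whole graphs rather than small shattered patterns. There is a sanitizable class such that, for every $s$, it contains all the $s\times s$ submatrices of some class that is not sanitizable. This cannot happen for binary classes.

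The characterization is qualitative. As in the binary case, the upper and lower bounds that it gives for a particular class can be very far apart.

**Techniques: early and late samples.** We run a private algorithm on samples drawn from a few moments of a long random process. Using Ramsey's theorem, we find a set of early moments and a set of late moments on which the algorithm behaves almost identically. If the process is a random walk on $\mathcal K$, then behavior shared by the past and the future must be nearly determined by the present point. This rules out expansion. If the process is a martingale, the same lemma bounds the number of rounds needed to turn a learner into a sanitizer.

### 1.2 Related work

**Differentially private query release.** General upper bounds for real-valued queries, including Roth's bound in terms of fat-shattering dimension [Rot10] and private multiplicative weights [HR10], depend on $\log|\mathcal X|$. The domain-independent results of [BLM20a, GGKM21] concern binary classes. We know of no earlier characterization for real-valued classes.

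**Private and online learning.** The sample complexity of privately learning Littlestone classes has been improved in [Lyu25, MY26], and [Nei27] relates private learning to neighborhood growth. For real-valued classes, private learnability implies online learnability [JKT20], and Golowich [Gol21] proved a converse under a growth condition. Outside the total binary setting, the two notions have been separated using random graphs [Sep26]. Lemma 6.1 below is a variant of the known implication from private to online learning [ALMM19, JKT20, FHM+24], with a different proof.

**Replicability and random partitions.** Privacy and replicability are equivalent for statistical tasks [BGH+23]. Closest in spirit to Theorem 1.1 is the equivalence between replicable mean estimation in $\mathbb R^d$ and tilings of small surface area, due to Hopkins et al. [HIK+24]. They obtain a tiling by running an estimator on a family of distributions parametrized by their means. In our setting there need not be such a family that varies uniformly continuously in total variation. Privacy and global stability were separated for learning partial classes in [BHH+25].

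**Metric geometry.** Random partitions into cells of bounded diameter are standard [Bar96]. Roundability is a small-scale analogue of Yu's Property A [Yu00], whose failure is tied to weak expanders [Sak13] and occurs for graphs of large girth [Wil11]. The Hilbert-space step of Lemma 5.2 is a finite form of a concentration inequality of Kalton and Randrianarivony [KR08]. Our use of homogeneous sets against private algorithms follows [ALMM19].

### 1.3 Organization of the paper

Section 2 fixes notation, and Section 3 outlines the argument. Section 4 introduces roundability. Sections 5, 6 and 7 prove Theorems 1.1, 1.2 and 1.3, respectively. Section 8 lists open questions.

## 2 Preliminaries

### 2.1 Mean vectors and the dual class

As in [GGKM21], $\mathcal X$ and $\mathcal F\subset[-1,1]^{\mathcal X}$ are countable and nonempty. We regard $\mathcal F$ as the matrix $(f(x))_{f,x}$. The *dual class* $\mathcal F^\star$ is its transpose, so $\mathcal F^{\star\star}=\mathcal F$.

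For a distribution $P$ on $\mathcal X$, let $\operatorname{av}(P)=(\mathbb E_Pf)_{f\in\mathcal F}$. For a dataset $S$, let $\operatorname{av}(S)$ be this vector for the empirical distribution of $S$. Write $\|\cdot\|$ for the supremum norm, and set
$$\mathcal K=\mathcal K(\mathcal F)=\{\operatorname{av}(S): S\in\mathcal X^n,\ n\ge1\}.$$
This set is countable and closed under midpoints, and every $\operatorname{av}(P)$ lies in its closure. For each $z\in\mathcal K$, fix a distribution $P_z$ with $\operatorname{av}(P_z)=z$.

The members of $\mathcal K^\star=\mathcal K(\mathcal F^\star)$ are the finite averages of functions in $\mathcal F$. For $g\in\pm\mathcal K^\star$, write $g(z)$ for the corresponding signed average of coordinates of $z$. Then $g(\operatorname{av}(P))=\mathbb E_Pg$ and $|g(z)|\le\|z\|$.

### 2.2 Differential privacy, sanitization and learning

An algorithm $A$ is *$(\varepsilon,\delta)$-private* if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ differing in one record. Throughout, $\varepsilon,\delta\in(0,1]$.

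**Definition 2.1.** Each guarantee below must hold with probability at least $1-\beta$.

- An *$(\alpha,\beta)$-sanitizer* receives any $S\in\mathcal X^n$ and outputs a vector within $\alpha$ of $\operatorname{av}(S)$.
- An *$(\alpha,\beta)$-estimator* receives i.i.d. samples from any $P$ and outputs a vector within $\alpha$ of $\operatorname{av}(P)$.
- An *$(\alpha,\beta)$-proper learner* receives i.i.d. samples from any $Q$ on $\mathcal X\times[-1,1]$. It outputs $f\in\mathcal F$ whose loss $\operatorname{err}_Q(f)=\mathbb E|f(x)-y|$ is within $\alpha$ of the infimum over $\mathcal F$.
- An *$(\alpha,\beta)$-optimizer* receives i.i.d. samples from any $Q$ on $\mathcal X\times\{-1,1\}$. It outputs $g\in\mathcal K^\star$ with $\operatorname{cor}_Q(g)\ge\sup_{f\in\mathcal F}\operatorname{cor}_Q(f)-\alpha$, where $\operatorname{cor}_Q(g)=\mathbb E[y\,g(x)]$.

We say that $\mathcal F$ *has private* algorithms of one of these kinds if for all $\alpha,\beta>0$ there is a sequence $\delta_n=o(1/n)$ such that, for all large $n$, there is a $(1,\delta_n)$-private algorithm of that kind on $n$ records. A class with private sanitizers is *sanitizable*.

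Unlike [GGKM21], we do not require polynomial dependence on $1/\alpha$, since real-valued classes can have arbitrarily slow rates. Requiring negligible $\delta_n$ would not change the notion, by Theorem 5.4.

Besides the Laplace mechanism, we use three standard facts.

**(P1)** Running adaptively chosen $(\varepsilon,\delta)$-private algorithms on fixed disjoint batches of records is $(\varepsilon,\delta)$-private.

**(P2)** If an algorithm on $m$ records is $(\varepsilon,\delta)$-private, then running it on $m$ records drawn with replacement from a dataset of size at least $12m$ is also $(\varepsilon,\delta)$-private [BNSV15, Lemma 4.12]. Hence private estimators give private sanitizers.

**(P3)** From $O_{\theta,\beta}(\log(2/\delta)/\varepsilon)$ samples of a distribution on any countable set, an $(\varepsilon,\delta)$-private algorithm can estimate the probabilities of all elements to within $\theta$, with failure probability at most $\beta$. This is the stable histogram [BNS16, Proposition 2.20], combined with uniform convergence for point functions.

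### 2.3 Fat-shattering dimension and uniform convergence

Points $x_1,\dots,x_N$ are *$\gamma$-shattered* if there are levels $c_i$ such that, for every $b\in\{-1,1\}^N$, some $f\in\mathcal F$ has $b_i(f(x_i)-c_i)\ge\gamma$ for all $i$. Comparing the functions for $b$ and $-b$ gives
$$\sup_{f\in\mathcal F}\Big|\sum_i a_if(x_i)\Big|\ge\gamma\sum_i|a_i|\qquad\text{for all }a\in\mathbb R^N.\tag{1}$$
Call $\mathcal F$ a *GC class* (for Glivenko–Cantelli) if for each $\gamma>0$ the $\gamma$-shattered sets have bounded size.

**Theorem 2.1** ([ABCH97]). *If $\mathcal F$ is a GC class, then $\sup_P\mathbb E_{S\sim P^m}\|\operatorname{av}(S)-\operatorname{av}(P)\|\to0$ as $m\to\infty$.*

By symmetrization and contraction, the same convergence holds for the classes $\{|f-f'|:f,f'\in\mathcal F\}$ and $\{(x,y)\mapsto yf(x):f\in\mathcal F\}$.

The dual of a GC class is a GC class, by Assouad's argument [Ass83]. Indeed, a sufficiently large set that is $\gamma$-shattered by $\mathcal F^\star$ contains $2^N$ functions whose levels lie in an interval of length $\gamma$. Indexing these by $\{-1,1\}^N$ yields $N$ points that are $\gamma/2$-shattered by $\mathcal F$.

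## 3 Proof overview

**Part 1: Sanitizers and expanders.** If $\mathcal K$ contains no expander with short edges, the minimax theorem gives a random partition. Subsampling and aggregation [NRS07] then give a sanitizer.

For the converse, take a lazy random walk $Z_1,\dots,Z_L$ on an expander whose edges are much shorter than $\alpha/L$. For a set $I$ of $k$ times, let $\mu_I$ be the output distribution of a private estimator on the mixture of the distributions $P_{Z_i}$, $i\in I$. All these mixtures have almost the same mean vector.

Privacy makes the unit vector $\sqrt{\mu_I}$ insensitive to changing one element of $I$. On a homogeneous set of times, the *squares* of these changes add up, and their sum is small. We obtain sets $I$ and $J$, with $I$ entirely before $J$, for which $\mu_I\approx\mu_J$. Conditioning on a step of the walk between them assigns to each vertex an output distribution concentrated near it, and these distributions change little along a typical edge. Expansion forbids this.

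**Part 2: Learners and duality.** Given a private optimizer, we repeatedly find a query on which a proposed mean vector is wrong, as in [BLM20a]. The proposal is the root of a deepest midpoint tree among the remaining candidates. Each round reduces this depth, which the martingale form of Part 1 shows to be finite.

An estimator for $\mathcal F$ gives an optimizer for $\mathcal F^\star$, and duality follows. Finally, rounding in $\mathcal K^\star$ lets us privately publish a finite cover of $\mathcal F$ under the unknown distribution, from which we obtain a proper learner.

## 4 Roundability

**Definition 4.1** (Rounding). An *$(\alpha,\eta)$-rounding* is a random partition of $\mathcal K$ into cells of diameter at most $\alpha$, such that any two points at distance at most $\eta$ share a cell with probability at least $1/2$. The class $\mathcal F$ is *roundable* if for every $\alpha>0$ there is an $(\alpha,\eta)$-rounding for some $\eta>0$.

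**Definition 4.2** (Expander). An *$(\alpha,\eta)$-expander* is a finitely supported random pair $(Z,Z')$ of points of $\mathcal K$, distributed like $(Z',Z)$, such that $\|Z-Z'\|\le\eta$ always and
$$\Pr[Z\in C,\ Z'\notin C]\ge\tfrac14\Pr[Z\in C]\tag{2}$$
for every $C\subset\mathcal K$ of diameter at most $\alpha$.

The next notion goes back to James [Jam72].

**Definition 4.3** (Tree). An *$\alpha$-tree* in $\mathcal C\subset\mathcal K$ is a complete binary tree labeled by points of $\mathcal C$, in which siblings are at distance at least $\alpha$ and each internal node is the midpoint of its children. A single point is a tree of depth $0$.

**Lemma 4.1.** *If there is no $(\alpha,\eta)$-expander, then there is an $(\alpha,\eta)$-rounding.*

*Proof.* Fix a finite $V\subset\mathcal K$, and put nonnegative weights on the pairs of distinct points of $V$ at distance at most $\eta$. If some weight is positive, choose an edge with probability proportional to its weight and orient it at random. This pair is not an expander. So there is a set $C$ of diameter at most $\alpha$ whose internal and boundary weights satisfy $w_{\rm out}<\frac14(2w_{\rm in}+w_{\rm out})$. In particular, $w_{\rm out}<w_{\rm in}$.

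Make $C\cap V$ a cell, delete it, and repeat. When no weight remains, make the remaining points singletons. The resulting partition cuts at most half of the weight. Since the weights were arbitrary, the minimax theorem gives a random partition of $V$ that cuts each edge with probability at most $1/2$. Extend it to $\mathcal K$ by singletons.

Partitions of $\mathcal K$ with cells of diameter at most $\alpha$ form a closed subset of the compact space $\{0,1\}^{\mathcal K\times\mathcal K}$. The event that two given points share a cell is both open and closed. Let $V$ increase to $\mathcal K$ and take a weak subsequential limit. ∎

**Lemma 4.2.** *Each of the following implies that $\mathcal F$ is a GC class: (a) $\mathcal F$ is sanitizable; (b) $\mathcal F$ is roundable; (c) for each $\alpha>0$, the $\alpha$-trees in $\mathcal K$ have bounded depth.*

*Proof.* Suppose that arbitrarily large sets are $\gamma$-shattered. Arrange $10t$ shattered points in $t$ groups of ten. For $u\in[10]^t$, let $S_u$ contain the $u_i$-th point of group $i$ for each $i$, and let $z_u=\operatorname{av}(S_u)$. If $\Delta$ denotes normalized Hamming distance, then (1) gives
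$$2\gamma\,\Delta(u,u')\le\|z_u-z_{u'}\|\le2\Delta(u,u').$$
Let $U$ be uniform on $[10]^t$.

(a) Run a $(1,\delta_t)$-private $(\gamma/4,1/3)$-sanitizer on $S_U$, and let $z_{\hat U}$ be a nearest $z_u$ to its output. With probability at least $2/3$ we have $\Delta(\hat U,U)\le1/4$. So $\hat U$ and $U$ agree on at least half of the coordinates in expectation. On the other hand, resampling $U_i$ and using privacy gives $\Pr[\hat U_i=U_i]\le e/10+\delta_t$. This is a contradiction for large $t$.

(b) Obtain $U'$ by resampling a uniformly random coordinate of $U$, so that $\|z_U-z_{U'}\|\le2/t$. Let $C\subset[10]^t$ correspond to a nonempty set of diameter at most $\gamma/5$, and fix $u^0\in C$. Every member of $C$ agrees with $u^0$ on at least $9t/10$ coordinates.

Given $U\in C$, passing to $U'$ decreases this agreement with probability at least $0.81$ and increases it with probability at most $0.01$. By symmetry of $(U,U')$, decreasing moves within $C$ have the same total probability as increasing moves within $C$. Hence $\Pr[U'\notin C\mid U\in C]\ge0.8$. It follows that there is no $(\gamma/5,2/t)$-rounding for any $t$.

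(c) Place the mean vectors of $2^D$ shattered points at the leaves of a binary tree, and take midpoints. By (1), this is a $2\gamma$-tree of depth $D$. ∎

By Lemma 4.2(a) and Theorem 2.1, a sanitizable class has private estimators. The converse is (P2), so we may use the two notions interchangeably.

## 5 Sanitizers for real-valued classes

### 5.1 Building block: private rounding

Following [GGKM21], we allow each batch to propose a list of candidates. Lists of size one suffice in this section, and longer ones are used in Section 6.

Let $\Lambda$ assign to each $B\in\mathcal X^m$ a set of at most $r$ points of $\mathcal K$. For a distribution $P$, put
$$p_\rho(z)=\Pr_{B\sim P^m}\big[\Lambda(B)\text{ contains a point within }\rho\text{ of }z\big].$$

**Lemma 5.1.** *Suppose that $\mathcal K$ has an $(\alpha,\eta)$-rounding. There is an $(\varepsilon,\delta)$-private algorithm that takes $O_{m,r,\beta}(\log(2/\delta)/\varepsilon)$ samples from $P$ and outputs a set $\hat{\mathcal G}\subset\mathcal K$ of size $O_{r,\beta}(1)$ with the following property. For each fixed $z\in\mathcal K$ with $p_\eta(z)\ge9/10$, with probability at least $1-\beta$:*

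1. *$\hat{\mathcal G}$ contains a point within $\alpha$ of $z$;*
2. *every $g\in\hat{\mathcal G}$ has $p_\alpha(g)\ge1/8$.*

*The same holds with $\mathcal K^\star$ in place of $\mathcal K$.*

*Proof.* Draw $s=\lceil4\ln(2/\beta)\rceil$ independent roundings, and regard cells of different roundings as distinct. For a cell $C$, let $q(C)=\Pr_B[\Lambda(B)\cap C\ne\emptyset]$.

Each batch $B$ meets at most $rs$ cells in this way. Let it submit one report, which names each of these cells with probability $1/(rs)$ and is otherwise a dummy symbol. By (P3), we can privately estimate all $q(C)$ to within $1/16$, except with probability $\beta/2$.

Keep the cells with estimate at least $3/16$, up to a maximum of $8rs$ cells, and output a fixed representative of each. When the estimates are accurate, the cells passing the threshold include all those with $q\ge1/4$ and only those with $q\ge1/8$. There are at most $8rs$ of them, since $\sum_Cq(C)\le rs$. This proves the second assertion.

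In each rounding, the cell $C_z$ containing $z$ satisfies $\mathbb E\,q(C_z)\ge\frac9{10}\cdot\frac12$. Hence $\Pr[q(C_z)\ge1/4]\ge1/4$. This event fails in all $s$ roundings with probability at most $(3/4)^s\le\beta/2$, which proves the first assertion. ∎

### 5.2 Building block: early and late samples

For increasing tuples $I,J$ of integers, write $I<J$ if $\max I<\min J$.

**Lemma 5.2.** *For each $k\ge2$ there is $L=L(k)$, with $\log^*L=O(k)$, such that the following holds. Let $A$ be a $(1,\delta)$-private algorithm on $n\le k/2$ records. Let $(Q_{\ell,i})_{\ell\in[k],\,i\in[L]}$ be a random array of distributions on records, defined on a finite probability space. For $I=(i_1<\dots<i_k)$, set*
$$Q_I=\frac1k\sum_{\ell=1}^kQ_{\ell,i_\ell},$$
*and let $\mu_I$ be the law of $A(S)$ for $S\sim Q_I^n$, given the array. Then there are fixed tuples $I<J$ with*
$$\mathbb E\operatorname{TV}(\mu_I,\mu_J)\le\sqrt{22n^2/k+4n\delta}.$$

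*Proof.* Only finitely many output laws occur below, so we identify them with their densities under a common dominating measure. Regard $v_I=\sqrt{\mu_I}$ as a function of both the array and the output. It is a nonnegative unit vector in the corresponding $L^2$ space. By Cauchy–Schwarz, $\mathbb E\operatorname{TV}(\mu_I,\mu_J)\le\|v_I-v_J\|_2$.

*Step 1: Changing one position.* Put $q=n/k$. We claim that if $I$ and $I'$ differ in one position, then
$$\|v_I-v_{I'}\|_2^2\le\lambda:=18q^2+4q\delta.\tag{3}$$
Fix the array. Split $\mu_I$ according to whether zero, one, or at least two samples come from the component in that position:
$$\mu_I=p_0\nu_0+p_1\nu_1+p_2\nu_2.$$
Here $p_0\ge1/2$, $p_1\le q$ and $p_2\le q^2/2$. The term $p_0\nu_0$ is the same for $I'$.

Privacy gives $\int(\nu_1-e\nu_0)_+\le\delta$. So $\mu_I=p_0\nu_0+a+b$, where $0\le a\le eq\nu_0$, $b\ge0$, and $\int b\le q\delta+q^2/2$. By concavity and subadditivity of the square root,
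$$0\le\sqrt{\mu_I}-\sqrt{p_0\nu_0}\le2q\sqrt{\nu_0}+\sqrt b.$$
The middle expression therefore has squared $L^2$ norm at most $9q^2+2q\delta$. The same holds for $I'$. Nonnegative functions satisfy $\|h-h'\|_2^2\le\|h\|_2^2+\|h'\|_2^2$, so averaging over the array gives (3).

*Step 2: A homogeneous set.* Let $w=k^3$, and divide $[0,1]$ into $w$ intervals of equal length. Color each set $T=\{t_1<\dots<t_{k+1}\}\subset[L]$ by recording, for every $\ell\in[k]$, the interval that contains
$$\langle v_{T\setminus\{t_\ell\}},\ v_{T\setminus\{t_{\ell+1}\}}\rangle.$$
There are $w^k$ colors. By Ramsey's theorem with the Erdős–Rado bound [ER52], some $L$ with $\log^*L=O(k)$ guarantees a homogeneous set of size $2kw$. Divide it into consecutive blocks $B_1<\dots<B_{2k}$ of size $w$.

For $0\le\ell\le k$, let $u_\ell$ be the average of $v_I$ over
$$I\in B_1\times\dots\times B_\ell\times B_{k+\ell+1}\times\dots\times B_{2k}.$$
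To compare $u_\ell$ with $u_{\ell-1}$, fix all positions except the $\ell$-th, and let that position range over $B_\ell\cup B_{k+\ell}$. We obtain $2w$ unit vectors. By homogeneity, their pairwise inner products lie in one interval $[c,c+1/w]$ with $c\ge0$. The squared distance between the averages over the two blocks is thus at most $2(c+2/w)-2c=4/w$.

Averaging over the other positions gives $\|u_\ell-u_{\ell-1}\|_2\le2/\sqrt w$. Hence $\|u_k-u_0\|_2^2\le4k^2/w=4/k$.

*Step 3: Adding the variances.* Choose $I\in B_1\times\dots\times B_k$ and $J\in B_{k+1}\times\dots\times B_{2k}$ independently and uniformly. The means of $v_I$ and $v_J$ are $u_k$ and $u_0$. By (3) and the Efron–Stein inequality, each has variance at most $k\lambda/2$. Therefore
$$\mathbb E_{I,J}\|v_I-v_J\|_2^2\le k\lambda+4/k\le22n^2/k+4n\delta.$$
Some choice of $I$ and $J$ meets this bound. ∎

### 5.3 The characterization

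**Theorem 5.3** (Expanders obstruct privacy). *If $\mathcal K$ contains an $(\alpha,\eta)$-expander, then every $(1,\frac1{1000n})$-private $(\alpha/4,1/100)$-estimator on $n$ samples satisfies $L(5000n^2)>\alpha/(4\eta)$. In particular,*
$$n=\Omega\Big(\sqrt{\log^*(\alpha/\eta)}\Big).$$

*Proof.* Put $k=5000n^2$ and $L=L(k)$, and suppose that $L\eta\le\alpha/4$. Let $(Z,Z')$ be the expander. Let $Z_1,\dots,Z_L$ be the stationary Markov chain that stays in place with probability $1/2$ and otherwise moves according to the law of $Z'$ given $Z$. Lemma 5.2, applied with $Q_{\ell,i}=P_{Z_i}$, gives $I<J$ with $\mathbb E\operatorname{TV}(\mu_I,\mu_J)\le1/10$.

Let $t=\max I$, and define output distributions
$$a_z=\mathbb E[\mu_I\mid Z_t=z],\qquad c_z=\mathbb E[\mu_J\mid Z_{t+1}=z].$$
By the Markov property, the conditional expectations of $\mu_I$ and $\mu_J$ given $(Z_t,Z_{t+1})$ are $a_{Z_t}$ and $c_{Z_{t+1}}$. By convexity, $\mathbb E\operatorname{TV}(a_{Z_t},c_{Z_{t+1}})\le1/10$.

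The law of $(Z_t,Z_{t+1})$ is the equal mixture of the laws of $(Z,Z')$ and $(Z',Z')$. Thus
$$\mathbb E\operatorname{TV}(a_Z,a_{Z'})\le\mathbb E\operatorname{TV}(a_Z,c_{Z'})+\mathbb E\operatorname{TV}(a_{Z'},c_{Z'})\le\tfrac15.\tag{4}$$

On every path, $\|\operatorname{av}(Q_I)-Z_t\|\le L\eta\le\alpha/4$. So $a_z$ gives mass at least $0.99$ to outputs $\zeta$ with $\|\zeta-z\|\le\alpha/2$. Let $b_z(\zeta)$ equal the density $a_z(\zeta)$ on these outputs and zero elsewhere.

For fixed $\zeta$ and $\theta\ge0$, the set $\{z:b_z(\zeta)>\theta\}$ has diameter at most $\alpha$. Apply (2) to it, and integrate over $\theta$ and $\zeta$:
$$\mathbb E\int(b_Z-b_{Z'})_+\ge\frac14\,\mathbb E\int b_Z\ge0.2475.$$
However, $(b_Z-b_{Z'})_+\le(a_Z-a_{Z'})_++(a_{Z'}-b_{Z'})$. By (4), the left side is at most $0.21$, a contradiction. ∎

**Theorem 5.4** (Characterization of sanitizability). *The following are equivalent.*

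1. *$\mathcal F$ is sanitizable.*
2. *For every $\alpha>0$ there is $\eta>0$ such that $\mathcal K$ contains no $(\alpha,\eta)$-expander.*
3. *$\mathcal F$ is roundable.*

*When they hold, for all $\alpha,\beta>0$ there is $C=C(\mathcal F,\alpha,\beta)$ such that $(\varepsilon,\delta)$-private $(\alpha,\beta)$-estimators and sanitizers exist for every $n\ge C\log(2/\delta)/\varepsilon$.*

*Proof.* A sanitizable class has private estimators, so Theorem 5.3 shows that condition 1 implies condition 2. Lemma 4.1 shows that condition 2 implies condition 3.

Assume condition 3, and take an $(\alpha,\eta)$-rounding with $\eta\le\alpha$. By Lemma 4.2(b) and Theorem 2.1, there is $m$ such that, for every $P$,
$$\Pr_{B\sim P^m}\big[\|\operatorname{av}(B)-\operatorname{av}(P)\|\le\eta/2\big]\ge9/10.$$
Apply Lemma 5.1 with $\Lambda(B)=\{\operatorname{av}(B)\}$. Any $z\in\mathcal K$ within $\eta/2$ of $\operatorname{av}(P)$ has $p_\eta(z)\ge9/10$. So, with probability at least $1-\beta$, the set $\hat{\mathcal G}$ is nonempty and each $g\in\hat{\mathcal G}$ has $p_\alpha(g)\ge1/8$.

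Since $1/8+9/10>1$, for each such $g$ some $\operatorname{av}(B)$ is both within $\alpha$ of $g$ and within $\eta/2$ of $\operatorname{av}(P)$. Outputting any member of $\hat{\mathcal G}$ therefore gives a $(2\alpha,\beta)$-estimator, and (P2) gives a sanitizer. This proves the sample bound. Taking $\varepsilon=1$ and $\delta=n^{-2}$ gives condition 1. ∎

## 6 Proper private learners and the dual class

### 6.1 From optimizers to sanitizers

Private optimizers can be made *two-sided*, so that they return $g\in\pm\mathcal K^\star$ with $\operatorname{cor}_Q(g)\ge\sup_f|\operatorname{cor}_Q(f)|-\alpha$. To do so, run an optimizer once with the given labels and once with negated labels, obtaining $g_+$ and $g_-$. Then compare $g_+$ with $-g_-$ by the Laplace mechanism. Each step uses fresh samples and smaller accuracy and failure parameters.

**Lemma 6.1.** *If $\mathcal F$ has private optimizers, then for every $\alpha>0$ the $\alpha$-trees in $\mathcal K$ have bounded depth.*

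*Proof.* Take a two-sided $(\alpha/16,\alpha/32)$-optimizer on $n$ samples. Choose $n$, and then an even $k\ge 2n$, so that the bound in Lemma 5.2 is less than $\alpha/16$. Suppose there is an $\alpha$-tree of depth $L=L(k)$. The labels $Z_1,\dots,Z_L$ below the root on a uniformly random branch form a martingale.

Let $Q_{\ell,i}$ draw $x\sim P_{Z_i}$, and label it $-1$ if $\ell\le k/2$ and $+1$ otherwise. Let $I<J=(j_1,\dots,j_k)$ be given by Lemma 5.2. Then $\operatorname{cor}_{Q_J}(g)=g(W)$, where
$$W=\frac1k\Big(\sum_{\ell>k/2}Z_{j_\ell}-\sum_{\ell\le k/2}Z_{j_\ell}\Big).$$

Put $t=j_{k/2}$. The expectation of $W$ given the first $t+1$ steps is $\frac12Z_{t+1}-\frac1k\sum_{\ell\le k/2}Z_{j_\ell}$. Given the first $t$ steps, this vector takes two equally likely values at distance at least $\alpha/2$. By Jensen's inequality, $\mathbb E\|W\|\ge\alpha/4$. The accuracy of the optimizer now gives
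$$\mathbb E\,\mathbb E_{g\sim\mu_J}\,g(W)\ge\frac\alpha4-\frac\alpha{16}-2\cdot\frac\alpha{32}=\frac\alpha8.$$

On the other hand, $\mu_I$ is determined by the first $\max I$ steps, and $W$ has mean zero given those steps. So $\mathbb E\,\mathbb E_{g\sim\mu_I}\,g(W)=0$. Since $|g(W)|\le1$, the two expectations differ by at most $2\,\mathbb E\operatorname{TV}(\mu_I,\mu_J)<\alpha/8$. This is a contradiction. ∎

**Lemma 6.2.** *If $\mathcal F$ has private optimizers, then $\mathcal F$ is sanitizable.*

*Proof.* We construct an estimator for $z^*=\operatorname{av}(P)$. Let $D$ bound the depth of $\alpha$-trees in $\mathcal K$. Start with $\mathcal C=\mathcal K$, and repeat the following at most $D+1$ times, using fresh samples in every call.

1. Let $z$ be the root of a deepest $\alpha$-tree in $\mathcal C$.
2. Run a two-sided optimizer with accuracy $\alpha$ on the equal mixture of $P$, labeled $+1$, and $P_z$, labeled $-1$. Let $g$ be its output.
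3. Use the Laplace mechanism to obtain an estimate $a$ of $g(z^*)$ with error at most $\alpha$.
4. If $a-g(z)\le3\alpha$, output $z$. Otherwise replace $\mathcal C$ by $\{z'\in\mathcal C:g(z')\ge a-2\alpha\}$.

If $\mathcal C$ becomes empty or the rounds run out, output an arbitrary vector. Each sample of the mixture uses at most one record, so privacy follows from (P1).

Give each call failure probability $\beta/(2D+2)$, and suppose that all calls succeed. Then $g(z^*)-g(z)\ge\|z^*-z\|-2\alpha$, so an output in step 4 is within $6\alpha$ of $z^*$. Also, $\mathcal C$ always contains the points of $\mathcal K$ within $\alpha$ of $z^*$, and hence is nonempty.

After an update, all points of the new set are more than $\alpha$ away from $z$. Suppose the new set contained an $\alpha$-tree as deep as the one rooted at $z$. Joining the two trees at the midpoint of their roots would give a deeper $\alpha$-tree in the old set, which is closed under midpoints. So every update reduces the maximum depth, and the algorithm outputs in step 4 within $D+1$ rounds. ∎

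### 6.2 Duality

**Lemma 6.3.** *If $\mathcal F$ is sanitizable, then so is $\mathcal F^\star$.*

*Proof.* By Lemma 6.2, it suffices to construct private optimizers for $\mathcal F^\star$. Such an optimizer receives samples from a distribution $Q$ on $\mathcal F\times\{-1,1\}$ and outputs a point of $\mathcal K$. Let $\mathrm{opt}=\sup_x\mathbb E_{(f,y)\sim Q}[yf(x)]$.

By Lemma 4.2 and Section 2.3, $\mathcal F^\star$ is a GC class. So, for some $m$ independent of $Q$, approximately maximizing the empirical correlation on $m$ samples gives a random $x\in\mathcal X$ whose expected correlation is at least $\mathrm{opt}-\alpha$. Let $P$ be the law of this point.

Compute such a point from each of many disjoint batches, and pass these points to a private $(\alpha,\beta)$-estimator for $\mathcal F$. Return a point $z\in\mathcal K$ within $2\alpha$ of its output, or an arbitrary point if there is none. With probability at least $1-\beta$ we have $\|z-\operatorname{av}(P)\|\le3\alpha$, and then $\operatorname{cor}_Q(z)\ge\mathrm{opt}-4\alpha$. Changing one sample changes only one input of the estimator, so the algorithm is private. ∎

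### 6.3 Private proper learning

**Theorem 6.4.** *The following are equivalent: $\mathcal F$ is sanitizable; $\mathcal F^\star$ is sanitizable; $\mathcal F$ has private proper learners. When they hold, $O_{\mathcal F,\alpha,\beta}(\log(2/\delta)/\varepsilon)$ samples suffice for an $(\varepsilon,\delta)$-private $(\alpha,\beta)$-proper learner.*

*Proof.* The first two conditions are equivalent by Lemma 6.3. For $y\in\{-1,1\}$ we have $|f(x)-y|=1-yf(x)$. Hence a proper learner is an optimizer, and Lemma 6.2 shows that the third condition implies the first.

Assume the first two conditions. Then $\mathcal F$ and $\mathcal F^\star$ are roundable GC classes. Fix $\alpha\in(0,1)$ and an $(\alpha,\eta)$-rounding of $\mathcal K^\star$ with $\eta\le\alpha$. Let $P$ be the marginal on $\mathcal X$ of the unknown distribution $Q$.

*Step 1: A private cover.* For each $B\in\mathcal X^m$, choose a set $\mathcal N(B)\subset\mathcal F$ of size at most $r=\lceil2/\alpha\rceil^m$ such that every $f\in\mathcal F$ has a representative $f_B\in\mathcal N(B)$ with $|f-f_B|\le\alpha$ on $B$. By uniform convergence for $\{|f-f'|\}$, we can choose $m$, independently of $P$, so that
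$$\mathbb E_{B\sim P^m}\sup_{f\in\mathcal F}\|f-f_B\|_{L^1(P)}\le2\alpha.$$
In particular, some $\mathcal N(B_0)$ is a $2\alpha$-cover of $\mathcal F$ in $L^1(P)$. Also, the function $c_f=\mathbb E_Bf_B$ satisfies $\|c_f-f\|_{L^1(P)}\le2\alpha$.

The function $c_f$ is a mean vector for the dual class. So there is $T$, independent of $P$ and $f$, such that the average of $T$ independent copies of $f_B$ is uniformly within $\eta/2$ of $c_f$ with probability at least $9/10$. Define
$$\Lambda(B_1,\dots,B_T)=\Big\{\frac1T\sum_{j=1}^Th_j:\ h_j\in\mathcal N(B_j)\Big\}\subset\mathcal K^\star.$$
These lists have size at most $r^T$. Any point of $\mathcal K^\star$ within $\eta/2$ of $c_f$ has $p_\eta\ge9/10$.

Apply Lemma 5.1 with failure probability $\beta/(2r)$, and take a union bound over $f\in\mathcal N(B_0)$. We privately obtain a set $\hat{\mathcal G}$ of bounded size. With probability at least $1-\beta/2$, every $f\in\mathcal F$ is within $2\alpha+2\alpha+\eta/2+\alpha\le6\alpha$ of $\hat{\mathcal G}$ in $L^1(P)$. Hence
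$$\min_{g\in\hat{\mathcal G}}\mathbb E_P(f-g)^2\le12\alpha\qquad\text{for all }f\in\mathcal F.\tag{5}$$

*Step 2: Locating each function in the cover.* For each $g\in\hat{\mathcal G}$, we estimate $\mathbb E_Pg^2$, $\operatorname{err}_Q(g)$, and all the numbers $\mathbb E_P[fg]$, $f\in\mathcal F$, to within $\alpha$. The first two need only the Laplace mechanism.

For the last, fix $x_0\in\mathcal X$. Let $P_g$ draw $x\sim P$, keep it with probability $(1+g(x))/2$, and otherwise replace it by $x_0$. Then
$$\mathbb E_P[fg]=2\,\mathbb E_{P_g}f-\mathbb E_Pf-(1-\mathbb E_Pg)f(x_0).$$
So it suffices to run the estimator of Theorem 5.4 on $P_g$ and on $P$, and the Laplace mechanism on $\mathbb E_Pg$. There are boundedly many calls. We use fresh samples for each, with total failure probability $\beta/2$.

*Step 3: Selection.* For each $f\in\mathcal F$, let $g_f\in\hat{\mathcal G}$ minimize the estimate of $\mathbb E_Pg^2-2\mathbb E_P[fg]$. That estimate has error at most $3\alpha$, so (5) gives $\mathbb E_P(f-g_f)^2\le18\alpha$. The estimated loss of $g_f$ is therefore within $\sqrt{18\alpha}+\alpha\le6\sqrt\alpha$ of $\operatorname{err}_Q(f)$.

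Output an $f\in\mathcal F$ for which this estimated loss is least. Its excess loss is at most $12\sqrt\alpha$. This step is post-processing, so (P1) gives privacy. Rescaling $\alpha$ completes the proof. ∎

## 7 Comparison with Littlestone classes

Both examples in this section use the following consequence of [GGKM21]. Let $\mathcal U$ be a countable set with weights $\omega:\mathcal U\to[0,1]$. For finite $A,T\subset\mathcal U$, let $q_T(A)=\max_{u\in A\cap T}\omega(u)$, where the maximum of the empty set is $0$.

**Lemma 7.1.** *The queries $q_T$ with $|T|\le s$, on records $A$ with $|A|\le s$, can be sanitized with sample complexity $\operatorname{poly}(s,1/\alpha,1/\varepsilon,\log\frac2{\beta\delta})$.*

*Proof.* Consider the self-dual binary class $h_T(A)=\mathbf 1[A\cap T\ne\emptyset]$. An online learner for it maintains a set $W$, initially empty, and predicts $h_W$. It adds $A$ to $W$ after a false negative and removes $A$ from $W$ after a false positive. Each false negative adds a new element of $T$, and elements of $T$ are never removed. So there are at most $s$ false negatives and at most $s^2$ false positives.

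The Littlestone and dual Littlestone dimensions are thus at most $s^2+s$. By [GGKM21, Corollary 6.7], a binary class has a sanitizer with sample complexity polynomial in these two dimensions and in $1/\alpha$, $1/\varepsilon$ and $\log\frac2{\beta\delta}$. Finally, $q_T=\int_0^1h_{\{u\in T:\,\omega(u)>\theta\}}\,d\theta$. ∎

### 7.1 Substring queries

Let $\mathcal X$ consist of all nonempty finite strings of distinct positive integers. If $x$ and $y$ both have length $k$, let $f_y(x)$ be the length of their longest common contiguous substring, divided by $k$. If their lengths differ, let $f_y(x)=0$. Put $\mathcal F^{\rm sub}=\{f_y:y\in\mathcal X\}$.

Our sanitizer cuts strings at randomly marked letters, an idea from content-defined chunking [Man94]. The negative statements use the Ramsey obstruction to deterministic symmetry breaking [NS95]. We also need a theorem of Conant, Pillay and Terry [CPT20], specialized to groups of prime order:

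> For every $t$ and $\theta>0$, and every sufficiently large prime $p$, each $A\subset\mathbb Z_p$ with $\theta p<|A|<(1-\theta)p$ admits $a_1,\dots,a_t,c_1,\dots,c_t\in\mathbb Z_p$ such that $a_i-c_j\in A$ exactly when $i\le j$.

**Theorem 7.2.**

1. *$\mathcal F^{\rm sub}$ has sanitizers with sample complexity $\operatorname{poly}(1/\alpha,1/\beta,1/\varepsilon,\log(2/\delta))$.*
2. *Suppose binary functions $h_y$ satisfy $h_y(x)=1$ when $f_y(x)\ge9/10$, and $h_y(x)=0$ when $f_y(x)=0$. Then $\{h_y:y\in\mathcal X\}$ has infinite Littlestone dimension. In particular, $\mathcal F^{\rm sub}$ is not a uniform limit of Littlestone classes.*
3. *There are no $n$, $\rho>0$ and algorithm on $n$ samples such that, for every $P$, some single vector within $1/4$ of $\operatorname{av}(P)$ is output with probability at least $\rho$.*

*Proof of part 1.* Put $b=\lceil\frac4\alpha\ln\frac8{\alpha^2\beta}\rceil$ and $s=\lceil2b/(\alpha\beta)\rceil$. For each length $k$, mark each letter independently with probability $\min\{1,b/k\}$. Call a string of length $k$ *good* if it has at most $s$ marked letters and each of its substrings of length at least $\alpha k$ has a marked letter.

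If $k\le b$, every string is good. Otherwise, cut the string into at most $4/\alpha$ blocks of length $\lfloor\alpha k/2\rfloor\ge\alpha k/4$ and a shorter remainder. Every substring of length at least $\alpha k$ contains a block. By a union bound and Markov's inequality, the string fails to be good with probability at most
$$\frac4\alpha e^{-\alpha b/4}+\frac bs\le\alpha\beta.$$
So, with probability at least $1-\beta$, all but an $\alpha$ fraction of the dataset is good.

For $x$ of length $k$, let $A(x)$ consist of the pairs $(k,u)$ in which $u$ is a substring of $x$ that has length at least $\alpha k$, begins and ends with marked letters, and has at most $s$ marked letters. Give $(k,u)$ weight $|u|/k$.

Each such $u$ covers one of the at most $1/\alpha$ positions divisible by $\lceil\alpha k\rceil$. Given that position, each endpoint of $u$ has at most $s$ possibilities. Hence $|A(x)|\le s^2/\alpha$ for *every* string $x$.

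If $x$ is good, trimming a longest common substring of $x$ and $y$ to its outermost marked letters shows that, for every $y$,
$$f_y(x)-3\alpha\le q_{A(y)}(A(x))\le f_y(x).$$
Applying Lemma 7.1 to the records $A(x)$ gives a $(5\alpha,2\beta)$-sanitizer. It is private because the marks are independent of the data.

*Proof of part 2.* Fix $t$, and let $k$ be large. For an increasing string of length $2k$, let $u_0,\dots,u_k$ be its substrings of length $k$, in order. Color the string by all the values $h_{u_0}(u_j)$ and $h_{u_j}(u_0)$. By Ramsey's theorem there is an infinite homogeneous set $b_1<b_2<\cdots$.

Put $x_i=(b_{i+1},\dots,b_{i+k})$. Then $h_{x_j}(x_i)=\mathbf 1[i-j\in A]$ for a set of integers $A\subset(-k,k)$ that contains all integers in $[-k/10,k/10]$.

Choose a prime $p\in(10k,20k)$. The image of $A$ in $\mathbb Z_p$ has density between $1/200$ and $1/5$, so the quoted theorem supplies elements $a_i,c_j$. Translate them so that $c_t=0$. Since $a_i\in A$ and $a_1-c_j\in A$ modulo $p$, we can choose integer representatives with $|a_i|<k$ and $|c_j|<2k$. Then $a_i-c_j\in A$ exactly when $i\le j$, now over the integers.

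After adding $2k$ to all indices, we have found $t$ threshold functions within $\{h_y\}$. Its Littlestone dimension is therefore at least $\lfloor\log_2t\rfloor$. For the last assertion, threshold a uniform $1/4$-approximation of $\mathcal F^{\rm sub}$ at $1/2$.

*Proof of part 3.* Suppose such an algorithm exists. Put $r=\lfloor2/\rho\rfloor$, $w=\lceil2nr/\rho\rceil$ and $k=10w$. For an increasing string $u$ of length $k+w-1$, let $P_u$ be uniform on its $w$ substrings of length $k$. List the distinct outputs that have probability at least $\rho/2$ on $P_u$ as $\zeta_{u,1},\zeta_{u,2},\dots$. There are at most $r$ of them. Let $\zeta_{u,1}$ be an accurate output of probability at least $\rho$.

Color each increasing string of length $k+w$, with longest proper prefix $u$ and suffix $u'$, by the set $\{(i,j):\zeta_{u,i}=\zeta_{u',j}\}$. On an infinite homogeneous set, this color is a fixed partial injection $\tau$ of $[r]$. Let $u_0,u_1,\dots$ be the consecutive windows of length $k+w-1$ in that set.

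Since $\operatorname{TV}(P_{u_0},P_{u_j})\le j/w$, the output $\zeta_{u_0,1}$ has probability at least $\rho-nj/w\ge\rho/2$ on $P_{u_j}$ for every $j\le r$. Thus $\tau^j(1)$ is defined for all $j\le r$. By the pigeonhole principle and injectivity, $\tau^q(1)=1$ for some $q\ge1$.

It follows that $\zeta_{u_0,1}=\zeta_{u_{jq},1}$ for all $j$, so this one vector is accurate for every $P_{u_{jq}}$. Let $y$ consist of the first $k$ letters of $u_0$. The mean of $f_y$ is at least $9/10$ under $P_{u_0}$, and it is $0$ under $P_{u_{jq}}$ for large $j$. This contradicts accuracy $1/4$. ∎

### 7.2 Bounded patterns do not determine sanitizability

For a graph $G$ and a positive integer $R$, let $\mathcal F_{G,R}$ consist of the functions
$$f_y(x)=\max\{0,\ 1-d_G(x,y)/R\}$$
on the vertices of $G$, one for each vertex $y$. In a disjoint union of classes, each function is extended by zero. Let $\mathcal T$ be the disjoint union of $\mathcal F_{G,R}$ over all $R$, where $G$ is the infinite $3$-regular tree.

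**Proposition 7.3.** *The class $\mathcal T$ is sanitizable. For every $s$, there is a class that is not sanitizable and all of whose $s\times s$ submatrices occur in $\mathcal T$.*

*Proof.* Root the tree. For a vertex $x$ in the $R$-th copy, consider its ancestors $u$ (including itself) that are within distance $R$ and have depth divisible by $\lceil\alpha R\rceil$. Let $A(x)$ consist of the tuples $(R,u,i,j)$ with $i=\lceil d(x,u)/(\alpha R)\rceil$ and $0\le j\le\lceil1/\alpha\rceil$. Define $T(y)$ in the same way, with the roles of $i$ and $j$ exchanged. These sets have size $O(\alpha^{-2})$.

Give each tuple weight $\max\{0,1-\alpha(i+j)\}$. Some vertex of an eligible depth lies less than $\alpha R$ above the lowest common ancestor of $x$ and $y$. Hence $f_y(x)-4\alpha\le q_{T(y)}(A(x))\le f_y(x)$, and Lemma 7.1 applies.

For the second assertion, let $G_R$ be a finite $3$-regular graph of girth greater than $4sR+1$, and take the disjoint union of the classes $\mathcal F_{G_R,R}$. Given at most $2s$ vertices of $G_R$, take the union of all shortest paths of length at most $R$ between them. Its components have diameter at most $2sR$, so it is a forest. Embedding this forest in the infinite tree, with its components far apart, preserves all the relevant query values.

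The mean vectors of two vertices of $G_R$ are at distance $\min\{1,d(x,x')/R\}$. A set $C$ of vertices whose mean vectors have diameter at most $1/2$ therefore induces a forest. At least a third of its $3|C|$ outgoing directed edges leave it. So a uniformly random directed edge of $G_R$ is a $(1/2,1/R)$-expander. Since $R$ is arbitrary, Theorem 5.4 shows that the union is not sanitizable. ∎

## 8 Conclusions

For bounded real-valued classes, sanitization, dual sanitization and private proper regression are all equivalent to roundability. Uniform approximation by Littlestone classes is sufficient for them but not necessary. Several questions remain.

1. **Quantitative bounds.** Our lower bound involves the iterated logarithm of $1/\eta$, while our upper bound requires uniform convergence to accuracy $\eta$. Is there a finer invariant of $\mathcal K$ that determines the sample complexity up to a polynomial?
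2. **Random approximation.** The sanitizer for $\mathcal F^{\rm sub}$ uses a random Littlestone class that represents each record accurately with high probability. Does every sanitizable class have such a representation?
3. **A geometric proof of duality.** Theorems 5.4 and 6.4 show that $\mathcal K$ has roundings at every scale if and only if $\mathcal K^\star$ does. This statement does not mention privacy. A direct proof might give much better bounds.
4. **Improper regression.** Lemma 6.2 uses the fact that the learner's output is a bounded linear functional on $\mathcal K$. Our results therefore do not characterize improper private regression.
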